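\documentclass[journal,letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\cR{\mathcal{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\one{\mathbf{1}}
\newcommand\aff{\mathrm{aff}}
\newcommand\cvx{\mathrm{cvx}}
\newcommand\lip{\mathrm{lip}}
\newcommand\fl{\mathrm{fl}}
\newcommand\ad{a^{\mathrm{d}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dimension-free learning in Stackelberg games with a separable, resource-constrained follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Stackelberg game on $L$ links in which the follower minimizes a weighted average of $L$ unknown Lipschitz link costs, subject to $m$ linear equality constraints with known coefficients and error-bound constant $\kappa$. The leader has an arbitrary known compact action set and continuous cost, and the follower's strategy may be discontinuous. The leader aims to match the best cost that it could guarantee, with complete information, against all $\delta$-optimal responses. For fixed $m$ and $\kappa$ and link costs that are affine in the follower's action, we prove that $O((\delta^{-1}\log\delta^{-1})^{m+1})$ observed responses suffice, however large $L$ is. The exponent $m+1$ is optimal in the worst case, with $\kappa=m$. For convex link costs, $O(\delta^{-2m-2})$ responses suffice. The affine bound persists if the follower errs by a small multiple of $\delta^2/\log\delta^{-1}$, whereas an error of $300\delta^2$ can force a number of responses exponential in $L$. As an application, a router facing a link-flooding attacker on parallel links finds an $\varepsilon$ Stackelberg action, with $\varepsilon$ a fraction of the total capacity, from $O(\varepsilon^{-4}\log^2\varepsilon^{-1})$ attacks. This requires that the attacker's unknown link weights have a bounded ratio, and that either the links be identical with a budget of a whole number of links, or every link be sufficiently small. Our bounds count observations and not computation.
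\end{abstract}

\section{Introduction}\label{sec:intro}
The operator of a large network usually has to act before its adversary does, and without knowing what the adversary values. In a link-flooding attack \cite{Kang}, for instance, the attacker inspects the routing and then spreads a limited bandwidth over many links. This order of play is described by a Stackelberg game \cite{BasarOlsder}, with the operator as the \emph{leader} and the attacker as the \emph{follower}. The leader can learn about the follower by playing an action and observing the response. We call this a \emph{probe}. Since every probe is an actual attack, it matters how the number of probes grows with the network.

For general finite games, the number of probes needed to learn an optimal commitment can be exponential \cite{Letchford,Peng,Bacchiocchi}. Security games in which a single target is attacked are much easier \cite{Blum,Peng}, and a nearly linear number of probes in the number of targets is enough \cite{Haghtalab}. That result uses the fact that the leader does best by minimizing the attacker's payoff, a property that is lost when several targets are attacked at once \cite{Korzhyk}. A nearly linear bound is also known for a merchant who sets prices for a consumer with a linear utility and one budget \cite{Amin}.

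Games with continuous action sets were addressed by Yang, Poovendran, and Hespanha \cite{YPH}, whose work is our starting point. Their leader fits a parameterized model to the follower's strategy and descends along the predicted cost. They prove that adaptation stops in finite time and that the predicted cost becomes stationary, also under a bounded model mismatch. The link-flooding game that motivates their work \cite{YPH,YH} shows what remains to be done. Its attacker floods about half of the $L$ links and has a discontinuous strategy. The grid used to model this strategy has a number of parameters exponential in $L$, and already for three links the mismatch is of the order of a link capacity. Moreover, stationarity of a predicted cost does not bound the distance to the Stackelberg cost.

In this paper, we show that for a class of followers abstracted from this game, a \emph{global} guarantee can be learned with a number of probes that does not depend on $L$. The follower's cost is an average of unknown link costs, which may all be different and have no parametric form. The links are coupled by $m$ linear resource constraints, whose coefficients are known and whose conditioning is measured by a constant $\kappa$. The benchmark is the $\delta$-robust Stackelberg cost of \cite{Gan}. Here $\delta$ is a tolerance on the follower's average cost per link, so our bounds concern large networks and do not replace the high-precision results of \cite{Haghtalab,Amin} in their own models. We are not aware of an earlier bound independent of $L$ for such followers.

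The learning rule, given in Section~\ref{sec:alg}, combines known ideas. It keeps an estimate until an error threshold is crossed, as in \cite{YPH}. It measures the error by the suboptimality of the observed response, as in inverse optimization \cite{Barmann}. It prefers estimates that are favorable to the leader \cite{KumarBecker,RussoVanRoy}. Our contribution is to determine how many probes are needed.

In Section~\ref{sec:conv}, we prove that, for fixed $m$ and $\kappa$, the rule stops after $O((\delta^{-1}\log\delta^{-1})^{m+1})$ probes if the link costs are affine in the follower's action, and after $O(\delta^{-2m-2})$ probes if they are convex. We also prove that the exponent $m+1$ cannot be improved by any leader. The idea of the upper bound is that a best response is supported by an unobserved price vector in $\R^m$, and that the action on each link confines this vector to a convex set. If a response is far from optimal for the current estimate, then the fractional Helly theorem \cite{Kalai,Eckhoff} shows that a fixed \emph{fraction} of all $(m+1)$-tuples of links behave as they never have before. The number of times this can happen does not depend on $L$.

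In Section~\ref{sec:mismatch}, we let the follower's responses be suboptimal by $\varepsilon_f$. For affine link costs there is a threshold near $\varepsilon_f=\delta^2$, which we locate up to a logarithmic factor. Below it the number of probes changes by a constant factor, and above it the number can be exponential in $L$. A different amplification of model error, by the square root of the dimension, is known for linear bandits \cite{Lattimore}. Our upper bound also covers nonconvex link costs when every link is small. Its proof uses a version of the depth Helly theorem of \cite{FabilaHuemer} with linear dependence on the depth, which we establish in Appendix~\ref{apx:helly}.

In Section~\ref{sec:app}, we return to the link-flooding game and obtain an $\varepsilon$ Stackelberg action in the usual sense, in a class of parallel networks that includes all those simulated in \cite{YPH}. Section~\ref{sec:end} lists what remains open.

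\emph{Notations:} We write $\one$ for a vector of ones and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms. The links $l\in\{1,\ldots,L\}$ have known weights $\pi_l>0$ with $\sum_l\pi_l=1$, and $\|a\|_\pi:=\sum_l\pi_l|a_l|$. Subscripts on actions index links and superscripts index probes.

\section{Problem formulation}\label{sec:problem}
The leader selects an action $r$ from a nonempty set $\cR\subset[0,1]^L$. The follower observes $r$ and selects an action from the nonempty set
\begin{equation}\label{eq:A}
    \cA:=\{a\in[0,1]^L: Ca=b\},\qquad Ca:=\sum_l\pi_la_lc_l,
\end{equation}
where $m\geq1$, the vector $c_l\in\R^m$ lists the resources consumed on link $l$, and $b\in\R^m$ is the budget. The leader's cost is $J(r,a)$, and the follower's cost is
\begin{equation}\label{eq:H}
    H(a,r):=\sum_l\pi_lh_l(r_l,a_l).
\end{equation}

Let $\Theta_\lip$ be the set of tuples $h=(h_1,\ldots,h_L)$ of functions $h_l:[0,1]^2\to\R$ that are $1$-Lipschitz in each argument and normalized by $h_l(0,0)=0$. Let $\Theta_\cvx$ and $\Theta_\aff$ be the subsets on which every $h_l$ is, respectively, convex and affine in its second argument. All three sets are compact in the uniform norm.

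\begin{ass}[Regularity]\label{ass:reg}
The set $\cR$ is compact, $J:\cR\times[0,1]^L\to\R$ is continuous, and $h\in\Theta$ for a class $\Theta\in\{\Theta_\aff,\Theta_\cvx,\Theta_\lip\}$. Also, $\|c_l\|_\infty\leq1$ for all $l$, and $\kappa>0$ is a constant such that
\begin{equation}\label{eq:kappa}
    \min_{a'\in\cA}\|a-a'\|_\pi\leq\kappa\|Ca-b\|_\infty\qquad\forall a\in[0,1]^L.
\end{equation}
\end{ass}

For a single bandwidth budget, that is, $m=1$ and $c_l=1$ for all $l$, condition \eqref{eq:kappa} holds with $\kappa=1$. In general, it holds with $\kappa=1/s$ if $C([0,1]^L)$ contains the cube $b+[-s,s]^m$, as one sees by mixing $a$ with a point whose residual has norm $s$ and the opposite direction.

The leader knows $\cR$, $J$, $C$, and $\Theta$, but neither $h$ nor $b$. For a model $\hat h\in\Theta$, let $\hat H$ be the corresponding cost \eqref{eq:H}, and define the \emph{observation error} of a pair $(r,a)\in\cR\times\cA$ by
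\begin{equation}\label{eq:e}
    e(r,a,\hat h):=\hat H(a,r)-\min_{a'\in\cA}\hat H(a',r).
\end{equation}
This function is continuous. For a preselected tolerance $\delta\in(0,1]$, define the \emph{predicted cost}
\begin{equation}\label{eq:Jhat}
    \hat J(r,\hat h):=\sup\{J(r,a):a\in\cA,\ e(r,a,\hat h)<\delta\}.
\end{equation}
The strict inequality makes $\hat J$ lower semicontinuous, so it attains its minimum on every nonempty compact set.

\begin{dfn}[Stackelberg costs \cite{BasarOlsder,Gan}]\label{dfn:stbg}
Let $\beta(r):=\argmin_{a\in\cA}H(a,r)$. The \emph{Stackelberg cost} and the \emph{$\delta$-robust Stackelberg cost} are
\begin{equation*}
    J^*:=\inf_{r\in\cR}\max_{a\in\beta(r)}J(r,a),\qquad J^*_\delta:=\min_{r\in\cR}\hat J(r,h).
\end{equation*}
An \emph{$\varepsilon$ Stackelberg action} is an $r\in\cR$ with $\max_{a\in\beta(r)}J(r,a)\leq J^*+\varepsilon$.
\end{dfn}

By compactness of $\cA$, for each $r$ the value $\hat J(r,h)$ decreases to $\max_{a\in\beta(r)}J(r,a)$ as $\delta\searrow0$. Hence $J^*_\delta\searrow J^*$. For link flooding, Section~\ref{sec:app} gives a bound on the difference that is uniform in $L$.

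\begin{ass}[Follower's strategy]\label{ass:f}
The follower responds according to an unknown map $f:\cR\to\cA$ such that $e(r,f(r),h)\leq\varepsilon_f$ for all $r\in\cR$, where $\varepsilon_f\geq0$ is known.
\end{ass}

The case $\varepsilon_f=0$ is that of exact best responses with arbitrary tie-breaking. We do not assume that $f$ is continuous. Our goal is to find, with few probes, an action $r$ such that
\begin{equation}\label{eq:goal}
    J(r,f(r))\leq J^*_\delta.
\end{equation}

\section{Estimation and optimization}\label{sec:alg}
The leader begins with one arbitrary probe. Its response $a$ reveals $b=Ca$, and thus $\cA$. The subsequent probes are denoted by $r^k$, and their responses by $a^k:=f(r^k)$, for $k\geq1$.

\subsection{Model estimation}
Before probe $k$, the models that are consistent with the observations form the set
\begin{equation}\label{eq:est}
    \Theta_k:=\{\hat h\in\Theta:e(r^j,a^j,\hat h)\leq\varepsilon_f\text{ for }1\leq j<k\},
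\end{equation}
which is compact and contains $h$.

To analyze this set, we split the observation error into contributions of single links. Let $K:=\kappa+3$, and let $P:=\{\lambda\in\R^m:\|\lambda\|_1\leq\kappa\}$ be the set of \emph{prices}. Given $\hat h\in\Theta$, define for $x=(\rho,\alpha)\in[0,1]^2$ and $\lambda\in P$
\begin{equation}\label{eq:g}
    g_l(x,\lambda):=\frac1K\Big(\hat h_l(\rho,\alpha)+\alpha c_l^\top\lambda-\min_{\alpha'\in[0,1]}\big(\hat h_l(\rho,\alpha')+\alpha'c_l^\top\lambda\big)\Big).
\end{equation}
Since $|c_l^\top\lambda|\leq\kappa$, the function $g_l$ takes values in $[0,1]$ and is $1$-Lipschitz in $x$ for the maximum norm. It is continuous and convex in $\lambda$. If $\hat h\in\Theta_\aff$, it is also affine in $\alpha$. Let
\begin{equation*}
    \Delta:=\begin{cases}0&\text{if }\Theta\in\{\Theta_\aff,\Theta_\cvx\};\\ m\max_l\pi_l&\text{if }\Theta=\Theta_\lip.\end{cases}
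\end{equation*}

\begin{lem}\label{lem:dual}
Under Assumption~\ref{ass:reg}, for all $r\in\cR$, $a\in\cA$, and $\hat h\in\Theta$,
\begin{equation}\label{eq:dual}
    e(r,a,\hat h)\leq K\min_{\lambda\in P}\sum_l\pi_lg_l\big((r_l,a_l),\lambda\big)\leq e(r,a,\hat h)+\Delta.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{apx:dual}.
\end{proof}

\subsection{Cost minimization}
The leader selects its action and its estimate together:
\begin{equation}\label{eq:opt}
    (r^k,\hat h^k)\in\argmin_{(r,\hat h)\in\cR\times\Theta_k}\hat J(r,\hat h).
\end{equation}
It stops adapting, and keeps playing $r^k$, at the first $k$ for which
\begin{equation}\label{eq:stop}
    e(r^k,a^k,\hat h^k)<\delta.
\end{equation}
At that point the goal \eqref{eq:goal} has been met, because \eqref{eq:Jhat}, \eqref{eq:opt}, and $h\in\Theta_k$ give
\begin{equation}\label{eq:correct}
    J(r^k,a^k)\leq\hat J(r^k,\hat h^k)\leq\min_{r\in\cR}\hat J(r,h)=J^*_\delta.
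\end{equation}
No excitation signal is added, and $\hat h^k$ need not be close to $h$. We treat \eqref{eq:opt} as an offline computation and make no claim about its running time.

It remains to bound the number of probes at which \eqref{eq:stop} fails. We call a sequence $(r^k,a^k,\hat h^k)_{k=1}^T$ in $\cR\times\cA\times\Theta$ \emph{falsifying} if
\begin{equation}\label{eq:fals}
    e(r^k,a^k,\hat h^k)\geq\delta\quad\forall k,\qquad e(r^j,a^j,\hat h^k)\leq\varepsilon_f\quad\forall j<k.
\end{equation}
The probes at which \eqref{eq:stop} fails form such a sequence. The maximal length of a falsifying sequence is a variant of the eluder dimension of \cite{RussoVanRoy}.

\section{Convergence analysis}\label{sec:conv}
Our bounds are expressed through the integers
\begin{equation}\label{eq:M}
    n:=\lceil4K/\delta\rceil,\qquad M:=\sum_{i=1}^nN_i,\qquad N_i:=\begin{cases}2\lceil n/i\rceil&\text{if }\Theta=\Theta_\aff;\\ \lceil n/i\rceil^2&\text{otherwise}.\end{cases}
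\end{equation}
We have $M\leq2n(2+\ln n)$ in the affine case and $M\leq7n^2$ otherwise. In particular, $M$ does not depend on $L$, $\pi$, $\cR$, or $J$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:f} hold with $\Theta\in\{\Theta_\aff,\Theta_\cvx\}$ and $\varepsilon_f=0$. Then:
\begin{enumerate}
    \item Every falsifying sequence has length at most $M^{m+1}$.
    \item The rule \eqref{eq:est}, \eqref{eq:opt}, \eqref{eq:stop} stops after at most $M^{m+1}+2$ probes, at an action that satisfies \eqref{eq:goal}.
\end{enumerate}
\end{thm}

The proof starts by translating a falsifying sequence into a family of convex sets of prices. The translation is stated with mismatch, since it is used again in Section~\ref{sec:mismatch}.

\begin{lem}\label{lem:sets}
Suppose that Assumption~\ref{ass:reg} holds, and consider a falsifying sequence of length $T$. There are a finite set $\Xi$ with a probability measure $\nu$ of full support, finite sets $\cQ_\xi$ with
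\begin{equation}\label{eq:count}
    \sum_{\xi\in\Xi}\nu(\xi)|\cQ_\xi|=M/n,
\end{equation}
and, for all $k\leq T$ and $\xi\in\Xi$, a label $Q^k_\xi\in\cQ_\xi$ and a possibly empty compact convex set $\Lambda^k_\xi\subset\R^m$, with the following properties:
\begin{enumerate}
    \item For each $k$ and each $\lambda\in\R^m$,
    \begin{equation}\label{eq:miss}
        \nu\{\xi:\lambda\notin\Lambda^k_\xi\}\geq1/n.
    \end{equation}
    \item For each $j<k$, there is a $\lambda^{jk}\in\R^m$ such that
    \begin{equation}\label{eq:agree}
        \nu\{\xi:Q^j_\xi=Q^k_\xi,\ \lambda^{jk}\notin\Lambda^k_\xi\}\leq(\varepsilon_f+\Delta)/K.
    \end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
First, we define a finite set of \emph{sites} $\omega$. Each site belongs to a link, and has a mass $\mu_\omega>0$ and a state $x^j_\omega\in X$ at each probe $j$.
\begin{itemize}
    \item If $\Theta\neq\Theta_\aff$, the sites are the links, with $\mu_l:=\pi_l$, $X:=[0,1]^2$, and $x^j_l:=(r^j_l,a^j_l)$.
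    \item If $\Theta=\Theta_\aff$, then for each link $l$ we cut $(0,1]$ at the points $a^1_l,\ldots,a^T_l$ into nonempty half-open intervals $I$. The sites are the pairs $\omega=(l,I)$, with $\mu_\omega:=\pi_l|I|$ and $X:=[0,1]\times\{0,1\}$. We let $x^j_\omega:=(r^j_l,1)$ if $I\subset(0,a^j_l]$, and $x^j_\omega:=(r^j_l,0)$ otherwise.
\end{itemize}
Write $g^k_\omega$ for the function \eqref{eq:g} associated with the model $\hat h^k$ and the link of $\omega$. In both cases
\begin{equation}\label{eq:sites}
    \sum_\omega\mu_\omega g^k_\omega(x^j_\omega,\lambda)=\sum_l\pi_lg^k_l\big((r^j_l,a^j_l),\lambda\big)\qquad\forall j,k,\ \forall\lambda\in P,
\end{equation}
where in the second case we use that $g^k_l$ is affine in the follower's action.

Next, let $\Xi$ consist of the pairs $\xi=(\omega,i)$ with $i\in\{1,\ldots,n\}$, and let $\nu(\xi):=\mu_\omega/n$. Let $\cQ_\xi$ be a partition of $X$ into $N_i$ cells of diameter at most $i/n$ in the maximum norm. Then \eqref{eq:count} holds. Let $Q^k_\xi$ be the cell that contains $x^k_\omega$, and let
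\begin{equation*}
    \Lambda^k_\xi:=\{\lambda\in P:g^k_\omega(x^k_\omega,\lambda)\leq2i/n\}.
\end{equation*}

Property \eqref{eq:miss} is trivial for $\lambda\notin P$, so let $\lambda\in P$. For a number $g\in[0,1]$, at least $ng/2-1$ of the levels $i$ satisfy $2i/n<g$. Hence \eqref{eq:sites}, \eqref{eq:dual}, and \eqref{eq:fals} give
\begin{equation*}
    \nu\{\xi:\lambda\notin\Lambda^k_\xi\}\geq\frac12\sum_\omega\mu_\omega g^k_\omega(x^k_\omega,\lambda)-\frac1n\geq\frac\delta{2K}-\frac1n\geq\frac1n.
\end{equation*}

Finally, for $j<k$ the same three relations provide a $\lambda^{jk}\in P$ with
\begin{equation*}
    \sum_\omega\mu_\omega g^k_\omega(x^j_\omega,\lambda^{jk})\leq(\varepsilon_f+\Delta)/K.
\end{equation*}
If $\xi=(\omega,i)$ belongs to the set in \eqref{eq:agree}, then $\|x^j_\omega-x^k_\omega\|_\infty\leq i/n$ and $g^k_\omega(x^k_\omega,\lambda^{jk})>2i/n$. Thus $g^k_\omega(x^j_\omega,\lambda^{jk})>i/n$. For a given $\omega$, this holds for at most $ng^k_\omega(x^j_\omega,\lambda^{jk})$ levels $i$, and \eqref{eq:agree} follows by summation.
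\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sets} to a falsifying sequence of length $T$, and draw $\xi_0,\ldots,\xi_m$ independently from $\nu$. Let $Z$ be the number of indices $k$ such that
\begin{equation}\label{eq:empty}
    \Lambda^k_{\xi_0}\cap\cdots\cap\Lambda^k_{\xi_m}=\emptyset.
\end{equation}
By \eqref{eq:miss} and the fractional Helly theorem (Lemma~\ref{lem:helly} in Appendix~\ref{apx:helly}), each $k$ satisfies \eqref{eq:empty} with probability at least $n^{-(m+1)}$. Hence $\mathbb EZ\geq Tn^{-(m+1)}$.

As $\varepsilon_f=\Delta=0$ and $\nu$ has full support, the set in \eqref{eq:agree} is empty. Therefore, if the tuple of labels $(Q^k_{\xi_0},\ldots,Q^k_{\xi_m})$ has already occurred at some $j<k$, then $\lambda^{jk}$ lies in all the sets in \eqref{eq:empty}. Every index counted by $Z$ thus carries a new tuple of labels, so $Z\leq\prod_{i=0}^m|\cQ_{\xi_i}|$. By independence and \eqref{eq:count}, we obtain $\mathbb EZ\leq(M/n)^{m+1}$.

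The two estimates yield $T\leq M^{m+1}$, which is item~1). Item~2) follows from \eqref{eq:correct} after adding the initial probe and the last one.
\end{proof}

\begin{rmk}
Item~1) does not depend on how the actions are chosen. Suppose that the leader moves along an arbitrary trajectory, records the current pair whenever the observation error is at least $\delta$, and then switches to any model consistent with all recorded pairs. Such a leader switches at most $M^{m+1}$ times.
\end{rmk}

\begin{rmk}
Consider a security game in which the attacker strikes $s$ out of $L$ targets and values target $l$ at $v_l(r_l)\in[-1,1]$, where $v_l$ is an unknown $1$-Lipschitz function of the coverage. This is the affine case with $\pi_l=1/L$, $m=\kappa=c_l=1$, $b=s/L$, and $h_l(\rho,\alpha)=-v_l(\rho)\alpha$. A tolerance $\delta'$ per attacked target corresponds to $\delta=s\delta'/L$. Up to logarithms, $(L/(s\delta'))^2$ probes then suffice, under arbitrary scheduling constraints for the defender.
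\end{rmk}

We now show that the exponent $m+1$ is necessary, even if only one weight per link is unknown. Both lower bounds in this paper use the costs
\begin{equation}\label{eq:bilinear}
    \pi_l=\frac1L,\qquad J(r,a)=\sum_l\pi_lr_la_l,\qquad h_l(\rho,\alpha)=-w_l\rho\alpha,\quad w_l\in[3/8,1].
\end{equation}
In both, the leader may be adaptive and randomized, it may know $b$, and an action that it outputs is counted as a probe.

\begin{thm}\label{thm:lower}
Let $q:=\lfloor1/(128m(m+1)^2\delta)\rfloor\geq1$, and let $L$ be any positive multiple of $(m+1)q$. There are a polytope $\cR$, a set $\cA$ for which Assumption~\ref{ass:reg} holds with $\kappa=m$, and a distribution over weights in \eqref{eq:bilinear} with the following property. For every leader facing exact best responses, the probability that one of its first $T$ probes satisfies $J(r,f(r))\leq J^*_\delta+\delta$ is at most $T/q^{m+1}$.
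\end{thm}
\begin{proof}
First, we construct the game. Split the links into groups $G_0,\ldots,G_m$, each made of $q$ blocks of weight $p:=1/((m+1)q)$. Let $c_l:=\one$ on $G_0$, let $c_l$ be the $i$th unit vector on $G_i$ for $i\geq1$, and let $b:=\one/(m+1)$. If $\bar a_i$ denotes the average of $a$ over $G_i$, then
\begin{equation*}
    (Ca-b)_i=(\bar a_0+\bar a_i-1)/(m+1).
\end{equation*}
The $i$th residual can be removed by a change on $G_i$ alone whose norm $\|\cdot\|_\pi$ is $|(Ca-b)_i|$. Hence \eqref{eq:kappa} holds with $\kappa=m$.

Let $v:=1/(4m)$ and $v_0:=(1-v)/4\geq3/16$. An action $r\in\cR$ is specified by probability vectors $x_0,\ldots,x_m\in\R^q$. It equals $1-x_{0j}/2$ on block $j$ of $G_0$, and $vx_{ij}$ on block $j$ of $G_i$ for $i\geq1$. In each group $G_i$, a \emph{hidden} block $j_i$ is drawn uniformly and independently. In $G_0$, the weight $w_l$ is $2v_0$ on the hidden block and $1$ elsewhere. In the other groups, it is $1$ on the hidden block and $1/2$ elsewhere. Let $\ad\in\cA$ be the indicator vector of $G_0$. Then $J(r,\ad)=J_0:=(1-1/(2q))/(m+1)$ for all $r\in\cR$.

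Second, we show that $\ad$ is the only best response unless
\begin{equation}\label{eq:hit}
    x_{ij_i}>1/2\qquad\forall i\in\{0,\ldots,m\}.
\end{equation}
For $a\in\cA\setminus\{\ad\}$, we have $t:=1-\bar a_0=\bar a_1=\cdots=\bar a_m>0$ and
\begin{equation*}
    H(\ad,r)-H(a,r)\leq\frac t{m+1}\bigg(\sum_{i=1}^m\max_{l\in G_i}w_lr_l-\min_{l\in G_0}w_lr_l\bigg).
\end{equation*}
Each maximum is at most $v$, and the minimum is at least $v_0$. If \eqref{eq:hit} fails for some $i\geq1$, then that maximum is at most $v/2$, and the expression in parentheses is at most $1/4-v/2-v_0=-v/4$. If \eqref{eq:hit} fails for $i=0$, then the minimum is at least $\min\{3v_0/2,1/2\}>1/4$. In either case $H(\ad,r)<H(a,r)$.

Third, we bound $J^*_\delta$. Let $r^*$ be given by $x_{ij_i}=1$ for all $i$, and obtain $a^*\in\cA$ from $\ad$ by exchanging $0$ and $1$ on the hidden blocks. Then $J(r^*,a^*)=J_0-p/4$. Let $\zeta:=v/(4(m+1))$ and $\lambda:=(v-\zeta)\one$. For $i\geq1$, the quantity $w_lr^*_l-c_l^\top\lambda$ equals $\zeta$ on the hidden block of $G_i$ and $\zeta-v$ on its other blocks. It equals $-\zeta$ on the hidden block of $G_0$ and is at least $3/4$ on its other blocks. Thus it is at least $\zeta$ where $a^*_l=1$ and at most $-\zeta$ where $a^*_l=0$. Since $Ca=Ca^*$ on $\cA$,
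\begin{equation*}
    H(a,r^*)-H(a^*,r^*)=\sum_l\pi_l(w_lr^*_l-c_l^\top\lambda)(a^*_l-a_l)\geq\zeta\|a-a^*\|_\pi\qquad\forall a\in\cA.
\end{equation*}
The choice of $q$ ensures $p\geq8\delta/\zeta$, and therefore
\begin{equation*}
    J^*_\delta\leq\hat J(r^*,h)\leq J_0-p/4+\delta/\zeta\leq J_0-\delta/\zeta<J_0-\delta.
\end{equation*}

Finally, fix the leader's random choices, and consider the $T$ actions that it plays if every response is $\ad$. Each of them satisfies \eqref{eq:hit} for at most one of the $q^{m+1}$ choices of hidden blocks. With probability at least $1-T/q^{m+1}$, none of them satisfies \eqref{eq:hit}. They are then the actions actually played, and each has cost $J_0>J^*_\delta+\delta$.
\end{proof}

\section{Model mismatch}\label{sec:mismatch}
We now allow $\varepsilon_f>0$. This covers a follower that optimizes only approximately, as well as one whose true cost is within $\varepsilon_f/2$ of a cost of the form \eqref{eq:H}. The proof of Theorem~\ref{thm:main} is poorly suited to this case. The follower may spend its error on different links at each probe, so the misleading tuples of labels accumulate with $T$. The next result shows that the admissible mismatch nevertheless has the same order in $\delta$ for every $m$. Let $\sigma_m\in(0,1]$ be the constant from Proposition~\ref{prop:depth} in Appendix~\ref{apx:helly}, which depends only on $m$.

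\begin{thm}\label{thm:mismatch}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:f} hold, with any of the three classes $\Theta$, and that
\begin{equation}\label{eq:tol}
    \varepsilon_f+\Delta\leq\frac{K\sigma_m^2}{2(m+1)nM}.
\end{equation}
Then both conclusions of Theorem~\ref{thm:main} hold with $2(M/\sigma_m)^{m+1}$ in place of $M^{m+1}$.
\end{thm}

For fixed $m$ and $\kappa$, the right-hand side of \eqref{eq:tol} is of order $\delta^2/\log\delta^{-1}$ in the affine case and $\delta^3$ otherwise. In particular, arbitrary nonconvex link costs in $\Theta_\lip$ can be handled with $O(\delta^{-2m-2})$ probes when $\varepsilon_f$ and all the $\pi_l$ are below a small multiple of $\delta^3$.

The counting of labels is replaced by the following lemma. For a single matrix, it is the argument behind the Johnson bound in coding theory. Combining several Gram matrices through a function with nonnegative coefficients is an idea that we take from the geometric lemma of \cite{Balister}.

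\begin{lem}\label{lem:gram}
Let $Y_0,\ldots,Y_m$ be symmetric $T\times T$ matrices with nonnegative entries and diagonal entries at most $D$, such that every $Y_i-\one\one^\top$ is positive semidefinite. Suppose that for all $j\neq k$ there is an $i$ with $Y_i(j,k)\leq\eta:=1/(2(m+1))$. Then $T\leq2D^{m+1}$.
\end{lem}
\begin{proof}
See Appendix~\ref{apx:gram}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
Apply Lemma~\ref{lem:sets} to a falsifying sequence of length $T$. By \eqref{eq:miss} and Proposition~\ref{prop:depth}, for each $k$ there are sets $U^k_0,\ldots,U^k_m\subset\Xi$ with $\nu(U^k_i)\geq\sigma_m/n$ such that \eqref{eq:empty} holds whenever $\xi_i\in U^k_i$ for all $i$.

By \eqref{eq:count}, assigning the mass $n\nu(\xi)/M$ to each pair $(\xi,Q)$ with $Q\in\cQ_\xi$ defines a probability space. On this space, let
\begin{equation*}
    \psi^k_i(\xi,Q):=\begin{cases}M/(n\nu(U^k_i))&\text{if }\xi\in U^k_i\text{ and }Q=Q^k_\xi;\\ 0&\text{otherwise},\end{cases}
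\end{equation*}
and define
\begin{equation}\label{eq:Y}
    Y_i(j,k):=\mathbb E[\psi^j_i\psi^k_i]=\frac Mn\cdot\frac{\nu\{\xi\in U^j_i\cap U^k_i:Q^j_\xi=Q^k_\xi\}}{\nu(U^j_i)\,\nu(U^k_i)}.
\end{equation}
Each $\psi^k_i$ has mean $1$, so $Y_i-\one\one^\top$ is a covariance matrix. The diagonal entries of $Y_i$ are at most $M/\sigma_m$.

Let $j<k$. If every $U^k_i$ contained a $\xi_i$ with $\lambda^{jk}\in\Lambda^k_{\xi_i}$, then \eqref{eq:empty} would fail. Hence there is an $i$ such that $\lambda^{jk}\notin\Lambda^k_\xi$ for all $\xi\in U^k_i$. For this $i$, the set in the numerator of \eqref{eq:Y} is contained in the set in \eqref{eq:agree}. Using \eqref{eq:tol}, we obtain
\begin{equation*}
    Y_i(j,k)\leq\frac Mn\cdot\frac{n^2}{\sigma_m^2}\cdot\frac{\varepsilon_f+\Delta}K\leq\frac1{2(m+1)}.
\end{equation*}
Lemma~\ref{lem:gram} now gives $T\leq2(M/\sigma_m)^{m+1}$, and the second conclusion follows from \eqref{eq:correct}.
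\end{proof}

In \cite{YPH}, the prediction error can be brought below any threshold that exceeds the mismatch. One might hope that, similarly, any $\delta>\varepsilon_f$ can be used here. This is false for a global guarantee: in the affine case, \eqref{eq:tol} is sharp up to a logarithmic factor, already for a single bandwidth budget.

\begin{thm}\label{thm:barrier}
Let $0<\delta<1/300$ and $\varepsilon_f\geq300\delta^2$, and let $L\geq1/\delta$ be even. Let $m=1$, $c_l=1$ for all $l$, and $b=1/2$. There are a polytope $\cR$ and a distribution over weights in \eqref{eq:bilinear} and strategies $f$ satisfying Assumption~\ref{ass:f} with the following property. For every leader, the probability that one of its first $T$ probes satisfies $J(r,f(r))\leq J^*_\delta+\delta$ is at most $T\exp(-600\delta^2L)$.
\end{thm}
\begin{proof}
Split the links into halves $G_0$ and $G_1$. Let $s:=\lceil32\delta L\rceil$ and $p:=2s/L\in[64\delta,66\delta]$. An action $r\in\cR$ equals $1/2$ on $G_0$ and $x_l/4$ on $G_1$, where $x\in[0,1]^{G_1}$ and $\sum_lx_l=s$. Draw a uniformly random subset $S\subset G_1$ of size $s$. Let $w_l$ be $3/8$ on $G_0$, $1$ on $S$, and $1/2$ on $G_1\setminus S$. Let $\ad$ be the indicator vector of $G_0$, so that $J(r,\ad)=1/4$ for all $r\in\cR$. The follower plays $\ad$ whenever $e(r,\ad,h)\leq\varepsilon_f$, and a best response otherwise.

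Eliminating the links in $G_0$ through the budget constraint gives
\begin{equation}\label{eq:reduced}
    H(a,r)=-\frac3{32}-\frac1L\sum_{l\in G_1}\Big(w_lr_l-\frac3{16}\Big)a_l\qquad\forall a\in\cA,
\end{equation}
and every vector in $[0,1]^{G_1}$ extends to an element of $\cA$.

Let $r^*$ correspond to the indicator vector $x$ of $S$. By \eqref{eq:reduced}, we have $e(r^*,a,h)\geq\sum_{l\in S}(1-a_l)/(16L)$. Hence $e(r^*,a,h)<\delta$ implies $\sum_{l\in S}a_l\geq s-16\delta L\geq16\delta L$, and then
\begin{equation*}
    J(r^*,a)=\frac1{2L}\sum_{l\in G_0}a_l+\frac1{4L}\sum_{l\in S}a_l\leq\frac14-\frac1{4L}\sum_{l\in S}a_l\leq\frac14-4\delta.
\end{equation*}
Thus $J^*_\delta+\delta<1/4$, and a probe that is answered by $\ad$ does not meet the target.

Now fix $r\in\cR$, and let $Z:=\sum_{l\in S}x_l$. In \eqref{eq:reduced}, the coefficient $w_lr_l-3/16$ is negative on $G_1\setminus S$ and at most $x_l/16$ on $S$. Hence $e(r,\ad,h)\leq Z/(16L)$. If $Z\leq p^2L$, this is at most $p^2/16\leq\varepsilon_f$, so $f(r)=\ad$. We have $\mathbb EZ=p^2L/2$. The Chernoff bound, which remains valid for sampling without replacement \cite[Th.~4]{Hoeffding}, gives
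\begin{equation*}
    \Pr\{Z>2\,\mathbb EZ\}\leq\exp(-\mathbb EZ/3)\leq\exp(-600\delta^2L).
\end{equation*}
The proof ends with the same union bound as that of Theorem~\ref{thm:lower}.
\end{proof}

\section{Application to link flooding}\label{sec:app}
We now consider the game of \cite[Sec.~VI]{YPH}, and allow unequal capacities. A source and a destination are joined by $L$ parallel links, and link $l$ has a share $\pi_l$ of the total capacity. The router and the attacker fill fractions $r_l$ and $a_l$ of this link, so that
\begin{equation*}
    \cR=\Big\{r\in[0,1]^L:\sum_l\pi_lr_l=R\Big\},\qquad\cA=\Big\{a\in[0,1]^L:\sum_l\pi_la_l=A\Big\}
\end{equation*}
with $R,A\in[0,1]$. The legitimate traffic dropped on link $l$ is $\pi_ld(r_l,a_l)$, where $d(\rho,\alpha):=\max\{\rho+\alpha-1,0\}$. The costs are
\begin{equation}\label{eq:flood}
    J(r,a)=\sum_l\pi_ld(r_l,a_l),\qquad H^\fl(a,r)=-\sum_l\pi_lw_ld(r_l,a_l).
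\end{equation}
These are the costs of \cite{YPH} in units of the total capacity, up to a constant in $J$ and a term independent of $a$ in $H^\fl$. The router knows a lower bound $\underline w>0$, but neither the weights $w_l\in[\underline w,1]$ nor the budget $A$. The attacker minimizes $H^\fl$ exactly and breaks ties arbitrarily. In this section, $\beta$, $J^*$, and $\varepsilon$ Stackelberg actions refer to $H^\fl$.

A vertex of $\cA$ has at most one coordinate outside $\{0,1\}$. If $\pi_l=1/L$ for all $l$ and $AL$ is an integer, as in the simulations of \cite{YPH}, it has none. We let $\pi_*:=0$ in that case and $\pi_*:=\max_l\pi_l$ otherwise. The router knows $\pi_*$ after the initial probe.

\begin{thm}\label{thm:flood}
There are absolute constants $\gamma_0,\gamma_1>0$ with the following property. Let $\varepsilon\in(0,1]$ and $\delta:=\underline w\varepsilon^2/64$, and suppose that $\pi_*\leq\gamma_0\delta^2/\ln(1/\delta)$. Then the router can find an $\varepsilon$ Stackelberg action of the game \eqref{eq:flood} with at most $\gamma_1\delta^{-2}\ln^2(1/\delta)$ probes.
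\end{thm}
\begin{proof}
We take $\gamma_0\leq1$, so that $\pi_*\leq\delta$. The symbols $H$, $e$, $\hat J$, and $J^*_\delta$ refer to the affine model $h_l(\rho,\alpha):=-w_l\rho\alpha$, with $J$ as in \eqref{eq:flood}.

First, we bound the mismatch of this model. The difference
\begin{equation*}
    \rho\alpha-d(\rho,\alpha)=\min\{\rho\alpha,(1-\rho)(1-\alpha)\}
\end{equation*}
lies in $[0,1/4]$ and vanishes for $\alpha\in\{0,1\}$. If $a\in\beta(r)$ and $a'$ is a vertex of $\cA$ that minimizes $H(\cdot,r)$, then $H(a,r)\leq H^\fl(a,r)\leq H^\fl(a',r)\leq H(a',r)+\pi_*/4$. Hence
\begin{equation}\label{eq:flood-mis}
    e(r,a,h)\leq\varepsilon_f:=\pi_*/4<\delta\qquad\forall r\in\cR,\ \forall a\in\beta(r).
\end{equation}

Second, we show that from any $r\in\cR$ and $a\in\beta(r)$ one can construct, without knowing the weights, an $r'\in\cR$ such that
\begin{equation}\label{eq:robustify}
    \hat J(r',h)\leq J(r,a)+\varepsilon/2.
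\end{equation}
Let $F$ be the smallest face of $\cA$ that contains $a$. The concave function $H^\fl(\cdot,r)$ attains its minimum at a relative interior point of $F$, so it is constant on $F$. Being a positive combination of the concave functions $-d(r_l,\cdot)$, it can be constant only if each of them is affine on $F$. Then $J(r,\cdot)$ is affine on $F$ as well, and we can pick a vertex $a^\circ$ of $F$ with $J(r,a^\circ)\leq J(r,a)$. Note that $a^\circ\in\beta(r)$. Let $S_0$ and $S_1$ be the sets of links on which $a^\circ$ equals $0$ and $1$, respectively. The remaining link, if any, has weight at most $\pi_*$, and $\sum_{l\in S_1}\pi_lr_l\leq J(r,a)$. Let $t:=\varepsilon/8$, so that $\pi_*\leq\delta=\underline wt^2\leq t$. There are two cases.
\begin{enumerate}
    \item If $\sum_{l\in S_1}\pi_l(1-r_l)<t$, let $r':=r$. Every $a'\in\cA$ satisfies
    \begin{equation*}
        J(r',a')\leq A\leq\sum_{l\in S_1}\pi_l+\pi_*\leq J(r,a)+2t.
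    \end{equation*}
    \item Otherwise, let $r'_l:=(1-t)r_l$ on $S_0$, and move the removed traffic to the links in $S_1$. This traffic is at most $t$, so it fits. Let $a'\in\cA$ satisfy $e(r',a',h)<\delta$. Adding $H(a',r')-H(a^\circ,r')\leq\delta$ to the inequality $H(a^\circ,r)-H(a',r)\leq\delta$ from \eqref{eq:flood-mis} yields
    \begin{equation*}
        \sum_l\pi_lw_l(r'_l-r_l)(a^\circ_l-a'_l)\leq2\delta.
    \end{equation*}
    All terms are nonnegative, and those with $l\in S_0$ equal $t\pi_lw_lr_la'_l$. Hence $\sum_{l\in S_0}\pi_lr_la'_l\leq2\delta/(\underline wt)=2t$, and
    \begin{equation*}
        J(r',a')\leq\sum_l\pi_lr'_la'_l\leq\Big(\sum_{l\in S_1}\pi_lr_l+t\Big)+\pi_*+2t\leq J(r,a)+4t.
    \end{equation*}
\end{enumerate}
This proves \eqref{eq:robustify}. Since $r$ was arbitrary, it also shows that $J^*_\delta\leq J^*+\varepsilon/2$.

Finally, run the rule of Section~\ref{sec:alg} with $\Theta=\Theta_\aff$ and $m=\kappa=1$. Here $n=\lceil16/\delta\rceil$ and $M=O(\delta^{-1}\ln(1/\delta))$, so \eqref{eq:flood-mis} implies \eqref{eq:tol} if $\gamma_0$ is small enough. By Theorem~\ref{thm:mismatch}, after at most $2(M/\sigma_1)^2+2$ probes the router has observed a pair $(r,a)$ with $a\in\beta(r)$ and $J(r,a)\leq J^*_\delta$. It outputs the corresponding action $r'$. By \eqref{eq:flood-mis} and \eqref{eq:robustify},
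\begin{equation*}
    \max_{a'\in\beta(r')}J(r',a')\leq\hat J(r',h)\leq J^*_\delta+\varepsilon/2\leq J^*+\varepsilon.\qedhere
\end{equation*}
\end{proof}

Theorem~\ref{thm:flood} needs no margin or genericity condition on the weights. It also applies when the infimum $J^*$ is not attained, as happens in the non-zero-sum examples of \cite{YPH}.

\section{Conclusion}\label{sec:end}
For a follower with separable affine costs and known, well-conditioned resource coefficients, the number of probes needed to match the $\delta$-robust Stackelberg cost is governed by the number $m$ of resources and not by the number of links. Its worst-case order is $\delta^{-(m+1)}$ up to logarithmic factors, and this order persists until the follower's error approaches $\delta^2$.

Several questions are left open. For convex link costs, we have only placed the exponent between $m+1$ and $2m+2$. We do not know whether the logarithmic factors or the dependence on $\kappa$ are necessary, and we have not treated unknown coefficients $c_l$. It would also be useful to identify the action sets and costs for which the global optimization \eqref{eq:opt} can be replaced by an efficient computation.

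\appendices
\section{Intersections of convex sets}\label{apx:helly}
Throughout this appendix, $\nu$ is a probability measure on a finite set $\Xi$, and $\xi_0,\ldots,\xi_m$ are independent samples from $\nu$ whenever a probability is mentioned. We first recall two published results in weighted form.

\begin{lem}[Fractional Helly theorem \cite{Kalai,Eckhoff}]\label{lem:helly}
Let $(\Lambda_\xi)_{\xi\in\Xi}$ be convex subsets of $\R^m$ such that $\nu\{\xi:\lambda\notin\Lambda_\xi\}\geq\gamma$ for all $\lambda\in\R^m$. Then $\Lambda_{\xi_0}\cap\cdots\cap\Lambda_{\xi_m}$ is empty with probability at least $\gamma^{m+1}$.
\end{lem}

The published form says that if at most a fraction $p$ of the $(m+1)$-member subfamilies of a finite family of convex sets have empty intersection, then some point is missed by at most a fraction $p^{1/(m+1)}$ of the members. Lemma~\ref{lem:helly} follows by repeating each $\Lambda_\xi$ exactly $\lfloor s\nu(\xi)\rfloor$ times and letting $s\to\infty$.

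\begin{lem}[Semi-algebraic density theorem {\cite{FGLNP}, \cite[Th.~1.1]{FoxPachSuk}}]\label{lem:density}
Let $E\subset(\R^m)^{m+1}$ be semi-algebraic, and let $p>0$. There is a $\sigma>0$, depending only on $E$ and $p$, with the following property. If $(z_\xi)_{\xi\in\Xi}$ are points of $\R^m$ and $(z_{\xi_0},\ldots,z_{\xi_m})\in E$ with probability at least $p$, then there are $U_0,\ldots,U_m\subset\Xi$ with $\nu(U_i)\geq\sigma$ such that $(z_{\xi_0},\ldots,z_{\xi_m})\in E$ whenever $\xi_i\in U_i$ for all $i$.
\end{lem}

The published form concerns uniform measures on finite sets of points. To deduce Lemma~\ref{lem:density}, take $\lfloor s\nu(\xi)\rfloor$ copies of each $z_\xi$ for a large $s$, and distinguish the copies by an extra coordinate that $E$ ignores. Apply the published form with density $p/2$, and let $U_i$ consist of those $\xi$ that have a copy in the $i$th selected set.

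The conclusion of the next result, with sets whose measure depends on $m$ and $\gamma$, is the depth Helly theorem of \cite[Th.~4.1]{FabilaHuemer}, from which we borrow the use of projections from a deep point. Theorem~\ref{thm:mismatch} needs the measure to be \emph{linear} in $\gamma$. We achieve this by finding a point that is deep relative to only those sets that miss it.

\begin{prop}\label{prop:depth}
For each $m\geq1$, there is a $\sigma_m\in(0,1]$ with the following property. Let $(\Lambda_\xi)_{\xi\in\Xi}$ be possibly empty compact convex subsets of $\R^m$ such that $\nu\{\xi:\lambda\notin\Lambda_\xi\}\geq\gamma>0$ for all $\lambda\in\R^m$. Then there are $U_0,\ldots,U_m\subset\Xi$, not necessarily disjoint, with $\nu(U_i)\geq\sigma_m\gamma$ such that $\Lambda_{\xi_0}\cap\cdots\cap\Lambda_{\xi_m}=\emptyset$ whenever $\xi_i\in U_i$ for all $i$.
\end{prop}
\begin{proof}
If the indices of the empty sets have measure at least $\gamma/2$, take each $U_i$ to be the set of these indices. Otherwise, remove them from $\Xi$ without renormalizing $\nu$. Every point is still missed by sets of measure at least $\gamma/2$.

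Let $B$ be a closed ball that contains all the sets, and let $p_\xi(\lambda)$ be the Euclidean projection of $\lambda$ onto $\Lambda_\xi$. The function
\begin{equation*}
    \lambda\mapsto\max_{V\subset\Xi:\,\nu(V)\geq\gamma/2}\ \min_{\xi\in V}\|p_\xi(\lambda)-\lambda\|
\end{equation*}
is continuous and positive, so it has a minimum $\tau>0$ on $B$. The weights
\begin{equation*}
    \nu_\lambda(\xi):=\nu(\xi)\min\{1,\|p_\xi(\lambda)-\lambda\|/\tau\}
\end{equation*}
are therefore continuous in $\lambda$, and satisfy $\nu_\lambda\leq\nu$ and $\nu_\lambda(\Xi)\geq\gamma/2$ for all $\lambda\in B$. Define
\begin{equation*}
    \Gamma(\lambda):=\Big\{z\in B:\nu_\lambda\{\xi:y^\top(p_\xi(\lambda)-z)\leq0\}\geq\frac{\nu_\lambda(\Xi)}{m+1}\ \text{ for all }y\in\R^m\Big\}.
\end{equation*}
This is the set of centerpoints of the weighted points $p_\xi(\lambda)\in B$, and it is nonempty by the centerpoint theorem \cite[Sec.~1.4]{Matousek}. It is convex, since for each $y\neq0$ the condition confines $z$ to a half-space. The map $\Gamma$ has a closed graph, since for each $y$ the left-hand side of the condition is upper semicontinuous in $(\lambda,z)$ and the right-hand side is continuous. By Kakutani's fixed-point theorem, there is a $\lambda^*\in\Gamma(\lambda^*)$.

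Let $\nu^*:=\nu_{\lambda^*}/\nu_{\lambda^*}(\Xi)$. For $\xi$ in the support of $\nu^*$, let $z_\xi:=p_\xi(\lambda^*)-\lambda^*\neq0$ and $O_\xi:=\{y\in\R^m:z_\xi^\top y>0\}$. The projection inequality gives $z_\xi^\top(\lambda-\lambda^*)\geq\|z_\xi\|^2$ for all $\lambda\in\Lambda_\xi$, so
\begin{equation}\label{eq:halfspace}
    \Lambda_\xi\subset\lambda^*+O_\xi.
\end{equation}
The relation $\lambda^*\in\Gamma(\lambda^*)$ says that $\nu^*\{\xi:y\notin O_\xi\}\geq1/(m+1)$ for all $y\in\R^m$. By Lemma~\ref{lem:helly}, the half-spaces of $m+1$ independent samples from $\nu^*$ have empty intersection with probability at least $(m+1)^{-(m+1)}$. By Gordan's theorem, their intersection is empty exactly when the origin lies in the convex hull of their normals $z_\xi$. This is a semi-algebraic relation that depends only on $m$.

Lemma~\ref{lem:density} thus provides subsets $U_0,\ldots,U_m$ of the support of $\nu^*$, with $\nu^*(U_i)\geq\sigma$ for a $\sigma\in(0,1]$ depending only on $m$, such that $\bigcap_iO_{\xi_i}=\emptyset$ whenever $\xi_i\in U_i$ for all $i$. By \eqref{eq:halfspace}, the same holds for the sets $\Lambda_{\xi_i}$. Since $\nu(U_i)\geq\nu_{\lambda^*}(U_i)\geq\sigma\gamma/2$, the proposition holds with $\sigma_m:=\sigma/2$.
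\end{proof}

\section{Proof of technical lemmas}
\subsection{Proof of Lemma~\ref{lem:dual}}\label{apx:dual}
Consider the dual function
\begin{equation*}
    \Phi(\lambda):=\min_{a'\in[0,1]^L}\big(\hat H(a',r)+\lambda^\top(Ca'-b)\big).
\end{equation*}
As $Ca=b$ and the minimization separates over the links,
\begin{equation*}
    K\sum_l\pi_lg_l\big((r_l,a_l),\lambda\big)=\hat H(a,r)-\Phi(\lambda).
\end{equation*}
The first inequality in \eqref{eq:dual} follows from $\Phi(\lambda)\leq\min_\cA\hat H(\cdot,r)$. For the second, we must show that $\max_P\Phi\geq\min_\cA\hat H(\cdot,r)-\Delta$.

Let $\check h_l$ be the convex envelope of $\hat h_l(r_l,\cdot)$ on $[0,1]$, and let $\check H(a'):=\sum_l\pi_l\check h_l(a'_l)$. The envelope agrees with $\hat h_l(r_l,\cdot)$ at $0$ and $1$, is $1$-Lipschitz, lies below $\hat h_l(r_l,\cdot)$ by at most $1$, and is affine near every point where the two differ. Replacing $\hat H$ by $\check H$ does not change $\Phi$. Hence the minimax theorem gives
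\begin{equation*}
    \max_{\lambda\in P}\Phi(\lambda)=\min_{a'\in[0,1]^L}\big(\check H(a')+\kappa\|Ca'-b\|_\infty\big)=\min_{a'\in\cA}\check H(a'),
\end{equation*}
where the second equality uses \eqref{eq:kappa} and that $\check H$ is $1$-Lipschitz for $\|\cdot\|_\pi$. For affine or convex link costs, $\check H=\hat H(\cdot,r)$ and we are done.

In the general case, we argue as in \cite{UdellBoyd}. Let $a'$ be an extreme point of the compact convex set of minimizers of $\check H$ on $\cA$, and let $S$ be the set of links with $\check h_l(a'_l)<\hat h_l(r_l,a'_l)$. If $|S|>m$, there is a nonzero $z$ supported on $S$ with $Cz=0$. For small $|t|$, the point $a'+tz$ lies in $\cA$ and $\check H(a'+tz)$ is affine in $t$, hence constant by optimality. This contradicts the choice of $a'$. Thus $|S|\leq m$, and $\hat H(a',r)\leq\check H(a')+m\max_l\pi_l$, as required.

\subsection{Proof of Lemma~\ref{lem:gram}}\label{apx:gram}
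Consider the polynomial
\begin{equation*}
    F(y_0,\ldots,y_m):=\prod_{i=0}^my_i-\eta\sum_{i=0}^m\prod_{i'\neq i}y_{i'}
\end{equation*}
and the sum $\Sigma:=\sum_{j,k=1}^TF\big(Y_0(j,k),\ldots,Y_m(j,k)\big)$. If all arguments are nonnegative and $y_i\leq\eta$ for some $i$, then $F(y)\leq(y_i-\eta)\prod_{i'\neq i}y_{i'}\leq0$. Hence the terms with $j\neq k$ are nonpositive, and $\Sigma\leq TD^{m+1}$.

On the other hand, expanding around $y=\one$ gives
\begin{equation*}
    F(y)=\sum_{S\subset\{0,\ldots,m\}}\big(1-\eta(m+1-|S|)\big)\prod_{i\in S}(y_i-1),
\end{equation*}
in which every coefficient is at least $1/2$. For each nonempty $S$, the entrywise product of the matrices $Y_i-\one\one^\top$ with $i\in S$ is positive semidefinite by the Schur product theorem, so its entries have a nonnegative sum. The empty set contributes $T^2/2$. Therefore $T^2/2\leq\Sigma\leq TD^{m+1}$, which proves the lemma.

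\end{document}
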